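# Rejection on a deadline: Worst-case round complexity of exact randomly pivoted Cholesky

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated RPCholesky uses rejection sampling to reproduce $k$ steps of randomly pivoted Cholesky on an $N\times N$ positive-semidefinite matrix. Its number of rounds of matrix access is random and can be of order $k$. This paper asks how few rounds can be guaranteed on every run if the output distribution must stay exact. For fixed $t<k$, a simulation in $t$ rounds needs $N^{1+2^{1-t}+o(1)}$ matrix entries, and this many suffice. With a large constant multiple of $Nk$ entries and $2\log_2\log_2N\le k\le N^{1/4}$, the optimal number of rounds is $\log_2\log_2N+O(1)$. The upper bounds are for real matrices in exact arithmetic. The lower bounds hold for Gaussian kernel matrices, and they cover every column Nyström method that keeps such deadlines and has a finite relative error guarantee in expectation. An exact algorithm confined to the access pattern of accelerated RPCholesky cannot guarantee fewer than $k$ iterations unless it may read the whole matrix.

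**Key words.** Nyström approximation, Cholesky decomposition, exact sampling, adaptivity, lower bounds

**AMS subject classifications.** 65F55, 68Q17, 68W20

## 1. Introduction

The subject of this paper is the following problem.

> **Exact simulation on a deadline:** Given a positive-semidefinite (psd) matrix $A\in\mathbb R^{N\times N}$ and $k\le N$, reproduce the output distribution of $k$ steps of randomly pivoted Cholesky, within limits on rounds and entries that are fixed in advance.

Randomly pivoted Cholesky (RPCholesky) [5] selects columns one after another. Epperly, Tropp, and Webber [13] showed that rejection sampling can select many columns at once without changing the distribution. The saving depends on the matrix and on chance. This paper determines how much of it can be made unconditional.

### 1.1. Rounds and schedules

In the submatrix access model of [13], an algorithm obtains information by requesting submatrices. Here the requests are grouped into *rounds*. In each round, the algorithm names a list of submatrices, based on its random seed and all earlier answers, and then receives them. Single entries are allowed. The diagonal of $A$ is free.

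An algorithm has **schedule $(t,M)$** if, on every input and with probability one, it uses at most $t$ rounds and at most $M$ entries in total.

The lower bounds allow arbitrary computation between rounds. The algorithms use polynomially many exact arithmetic operations, symmetric eigendecompositions, and uniform random numbers.

### 1.2. Simple and accelerated RPCholesky

A list $S$ of indices defines the column Nyström approximation
$$A\langle S\rangle=A(:,S)\,A(S,S)^\dagger A(S,:),$$
which agrees with $A$ in the columns $S$. Write
$$d_S=\operatorname{diag}(A-A\langle S\rangle),\qquad \tau_S=\sum_j d_S(j),\qquad p_S=d_S/\tau_S .$$
Simple RPCholesky starts with the empty list and appends a pivot drawn from $p_S$ until $|S|=k$ or $\tau_S=0$. It has schedule $(k,Nk)$. An **exact simulator** is an algorithm whose output $(S,A\langle S\rangle)$ has this same distribution for every psd input.

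An iteration of accelerated RPCholesky draws $b$ proposals from $p_S$, reads their principal submatrix, rejects some of them, and generates the columns of the rest. When run until it has $k$ pivots or zero residual, it is an exact simulator. However, for $A=\operatorname{diag}(1,\delta,\delta^2,\dots)$ and $\delta\downarrow0$, it takes $k$ iterations with probability tending to one.

Discarding slow runs introduces bias. Take $A=\operatorname{diag}(2,1,1)$ and $b=k=2$. RPCholesky selects the set $\{2,3\}$ with probability $1/6$. Conditional on accepting both proposals, the first accelerated iteration selects it with probability $1/5$. Thus the remark in [13, §2.2] about conditioning on the number of acceptances is incorrect as stated. The exactness of the full algorithm is unaffected.

### 1.3. Illustrative comparison

This paper introduces an exact simulator, **scheduled RPCholesky**, and proves matching lower bounds. For fixed $k\ge5$ and $N\to\infty$, the smallest possible entry budget is $N^{c+o(1)}$, with the following exponents.

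| Rounds | $1$ | $2$ | $3$ | $4$ | $t<k$ | $k$ |
|---|---|---|---|---|---|---|
| Exponent $c$ | $2$ | $3/2$ | $5/4$ | $9/8$ | $1+2^{1-t}$ | $1$ |

For $k\le N^{1/4}$, scheduled RPCholesky can also run in $\lceil\log_2\log_2N\rceil+2$ rounds with $O(Nk)$ entries. Its only request for full columns is then a single block of at most $2k$ columns. These limits do not depend on the spectrum.

The results are asymptotic. The constants are large, and no practical speedup is claimed.

### 1.4. Outline

Section 2 describes the algorithm and earlier work. Section 3 states and proves the upper and lower bounds. Section 4 gives a stronger lower bound for the access pattern of accelerated RPCholesky.

### 1.5. Notation

The transpose is $^*$, and $e_j$ is a standard basis vector. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. Constants in $O(\cdot)$ are absolute unless stated otherwise. Assume $N\ge4$.

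Fix a factorization $A=X^*X$, where $X$ has columns $x_1,\dots,x_N$. The algorithm never forms $X$.

## 2. Exact RPCholesky on a fixed schedule

The algorithm has three stages. A deterministic tournament produces a proposal distribution and a small set of fallback pivots. Truncated rejection sampling then produces two slightly biased pivot lists. Finally, one accept-or-reject decision removes the bias. Assume $A\ne0$, which can be checked from the diagonal.

### 2.1. Compressing a group of columns

The tournament uses a theorem of Batson, Spielman, and Srivastava. The following form is [2, Thm. 3.1] with oversampling factor $4$, applied to an orthonormal basis for the range of $H$.

**Fact 2.1 (Sparsification).** For $H\in\mathbb R^{n\times m}$, a deterministic polynomial-time algorithm finds a nonnegative diagonal matrix $W$ with at most $4m$ nonzero entries such that
$$H^*H\preceq H^*W^2H\preceq 9H^*H .$$

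> **Algorithm 1: Compress**
>
> **Input:** The Gram matrix $Y^*Y$ of $n$ columns, and a positive vector $v\in\mathbb R^n$.
>
> 1. If $n\le k$, return $W=Z=I$.
> 2. Let $U\in\mathbb R^{n\times k}$ contain $k$ leading orthonormal eigenvectors of $Y^*Y$. Let $y\in\mathbb R^n$ list the column norms of $R=Y(I-UU^*)$.
> 3. Apply Fact 2.1 to $H=[\,U\ \ y\ \ v\,]$ to obtain $W$.
> 4. Return $W$ and $Z=WU(U^*W^2U)^{-1}U^*$.

The matrix $YW$ keeps at most $4(k+2)\le12k$ rescaled columns, and $YWZ$ approximates $Y$.

### 2.2. The tournament

Fix an integer $\rho\ge2$ and set
$$n_\ell=2^\ell k\,\rho^{2^\ell-1}\qquad(\ell\ge1).$$
Each $n_\ell$ divides the next. Let $L_\star$ be the first $\ell$ with $n_\ell\ge N$, and choose a number of levels $1\le L\le L_\star$.

Start with the all-ones vector $w_0$ and $X_0=X$. At level $\ell$, cut $\{1,\dots,N\}$ into consecutive intervals of length $n_\ell$, the last possibly shorter. A *group* is the intersection of an interval with the support of $w_{\ell-1}$.

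In one round, request $A(G,G)$ for every group $G$. Apply Compress with $Y=X_{\ell-1}(:,G)$ and $v=w_{\ell-1}(G)$. Assemble the outputs into $N\times N$ block-diagonal matrices $W_\ell$ and $Z_\ell$ that vanish outside the groups. Define
$$w_\ell=W_\ell w_{\ell-1},\quad X_\ell=X\operatorname{diag}(w_\ell),\quad E_\ell=X_{\ell-1}-X_\ell Z_\ell,\quad T_\ell=Z_\ell\cdots Z_1,$$
with $T_0=I$. Then
$$X=X_LT_L+\sum_{\ell=1}^L E_\ell T_{\ell-1}.\tag{2.1}$$

After the last level, compute
$$\alpha(j)=\|T_Le_j\|,\qquad \beta(j)=\sum_{\ell=1}^L\|E_\ell T_{\ell-1}e_j\|,\qquad u(j)=\alpha(j)^2+\frac{\beta(j)^2}{\|\beta\|^2}.$$
The last fraction is taken to be zero if $\beta=0$. No further entries are needed. Indeed, $T_{\ell-1}e_j$ is supported in one group of level $\ell$, and on that group $E_\ell$ equals $Y(I-WZ)$ with $Y^*Y$ known.

The support $K$ of $w_L$ is the set of **anchors**. For a pivot list $S$, put
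$$\theta_S=\|\beta\|^2+\sum_{j\in K}w_L(j)^2d_S(j).$$
Let $a_S$ be the smallest index that maximizes $d_S$ over $K$. Both quantities can be computed from the principal submatrix on $S\cup K$.

### 2.3. Truncated rejection sampling

Set
$$g=\lceil N/n_L\rceil,\qquad \Lambda=4kg\,36^L,\qquad \gamma=(225N)^{-L-1},\qquad b=\lceil\Lambda\log(4k/\gamma)\rceil .\tag{2.2}$$

> **Algorithm 2: Draft**
>
> **Input:** $k$ blocks of $b$ proposals, all drawn independently from $u/\|u\|_1$.
>
> Start with $S$ empty. While $|S|<k$ and $d_S(a_S)>0$:
>
> 1. Go through the next unused block, accepting proposal $j$ with probability $d_S(j)/(\theta_Su(j))$.
> 2. Append the first accepted proposal to $S$. If none is accepted, append $a_S$.

Section 3 verifies that these are probabilities. It also shows that the next pivot has distribution
$$q_S=(1-f_S)\,p_S+f_S\,e_{a_S},\qquad f_S=\Bigl(1-\frac{\tau_S}{\theta_S\|u\|_1}\Bigr)^b .\tag{2.3}$$

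### 2.4. Scheduled RPCholesky

For a finished draft $S=(s_1,s_2,\dots)$, let $S_i$ denote its first $i$ pivots. Its likelihood ratio is
$$\omega(S)=\prod_{i=1}^{|S|}\frac{p_{S_{i-1}}(s_i)}{q_{S_{i-1}}(s_i)} .$$
The draft is produced without knowing the traces $\tau_{S_i}$. Once the columns $A(:,S)$ have been read, these traces and $\omega(S)$ are known exactly.

> **Algorithm 3: Scheduled RPCholesky**
>
> 1. Run $L$ levels of the tournament.
> 2. Draw the proposals for two independent drafts. Let $J$ consist of these proposals and the anchors.
> 3. Request $A(J,J)$ and compute the drafts $S$ and $S'$.
> 4. Request $A(:,S\cup S')$.
> 5. With probability $\omega(S)-\frac12$, return $(S,A\langle S\rangle)$. Otherwise return $(S',A\langle S'\rangle)$.

This takes $L+2$ rounds. The *merged version* replaces the requests in steps 3 and 4 by the single request $A(:,J)$. It takes $L+1$ rounds and has the same output.

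### 2.5. Related work

Rejection sampling for RPCholesky appears in [12, 13]. Exact samplers for determinantal point processes that use leverage score proposals appear in [1, 8]. All of these have random running times. Adaptive sampling can be simulated in few passes over an explicit data matrix [9, 14], with an error in total variation. Recursive leverage score sampling [15] gives a good Nyström approximation with high probability after logarithmically many levels, with a different output distribution. To my knowledge, no earlier exact simulator guarantees fewer than $k$ rounds with $o(N^2)$ entries.

Several ingredients are borrowed. Tournaments for column selection are used in [7], and Fact 2.1 is applied to column selection in [4, 6]. The doubly exponential group sizes follow Valiant's algorithm for finding a maximum [16]. Step 5 is the two-sample thinning rule of Dwivedi, Feldheim, Gurel-Gurevich, and Ramdas [10]. The new work on the algorithmic side is to build, on a fixed schedule, a draft whose likelihood ratio is computable and close to one for *every* possible pivot list.

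The counting argument in the lower bound adapts the adversaries of Valiant [16] and of Black, Mazumdar, and Saha [3]. The latter authors obtain the exponent $1+1/(2^t-1)$ for learning a partition deterministically from $t$ rounds of pairwise queries. The present problem allows randomness, and it has a different exponent because the selected columns must also be read.

## 3. Theoretical results

Two known guarantees provide the context. After $k$ steps, RPCholesky satisfies [5, Lem. 5.5]
$$\mathbb E\,\tau_S\le2^k\sum_{i>k}\lambda_i(A).\tag{3.1}$$
Accelerated RPCholesky with block size $b$ achieves $\mathbb E\,\tau_S\le(1+\varepsilon)\sum_{i>r}\lambda_i(A)$ once the number of iterations is at least
$$\frac r{b\varepsilon}+\Bigl(1+\frac rb\Bigr)\log\frac1{\varepsilon\eta},\qquad \eta=\frac{\sum_{i>r}\lambda_i(A)}{\sum_{i\le r}\lambda_i(A)};\tag{3.2}$$
see [13, Thm. 4.2]. This count depends on the spectrum. The first theorem limits every schedule that does not.

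**Theorem 3.1 (Necessary entries).** Fix $1\le t<k\le N$. Consider an algorithm with schedule $(t,M)$ that returns a pivot list $S$ of any length together with $A\langle S\rangle$. Suppose there is a finite $\Gamma=\Gamma(N,k)$ such that
$$\mathbb E\,\tau_S\le\Gamma\sum_{i>k}\lambda_i(A)$$
for every $N\times N$ Gaussian kernel matrix, with data of any dimension. Then
$$M\ge\frac1{16}\,N(k-t)\Bigl(\frac N{k-t}\Bigr)^{2^{1-t}} .$$
By (3.1), this bound applies to every exact simulator.

**Theorem 3.2 (Sufficient entries).** For $1\le k\le N$, scheduled RPCholesky is an exact simulator on real psd matrices. Its parameters can be chosen to give either of the following schedules.

* **(a)** Any prescribed number $t\ge2$ of rounds, with
$$M=O\bigl(Nk\,(N\log N)^{2^{1-t}}+Nk^2\log^8N\bigr).$$
* **(b)** $\lceil\log_2\log_2N\rceil+2$ rounds, with
$$M=O\bigl(Nk+k^4\log^{16}N\bigr).$$
Here every request is a principal submatrix, except for one final block of at most $2k$ columns.

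**Corollary 3.3 (Optimal schedules).**

* **(a)** For fixed $1\le t<k$ and $N\to\infty$, the smallest entry budget of a $t$-round exact simulator is $N^{1+2^{1-t}+o(1)}$.
* **(b)** Fix a sufficiently large constant $C$, and suppose $2\log_2\log_2N\le k\le N^{1/4}$. The smallest $t$ for which an exact simulator has schedule $(t,CNk)$ is $\log_2\log_2N+O_C(1)$.

Two limitations should be noted. First, the dependence on $k$ is not completely determined. When $t\le k/2$ and the first term in Theorem 3.2(a) dominates, the bounds differ by a factor $O((k\log N)^{2^{1-t}})$. Second, Theorem 3.1 concerns the worst run, and its proof uses exponentially small eigenvalues. It does not constrain algorithms that may overrun or fail with a fixed small probability. Section 4 gives a bound that tolerates such failures, in a narrower model.

### 3.1. Method and organization of proof

Part I shows that one tournament controls the residual diagonal of every list of fewer than $k$ pivots. In particular, some anchor always has RPCholesky probability at least $\gamma$. Part II uses this fact to show that falling back on an anchor changes each probability by only a small *relative* amount, which step 5 can correct. Part III counts entries. Part IV fixes the random seed of an arbitrary algorithm and hides a necessary pivot from it.

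### 3.2. Part I: Properties of the tournament

Fix a list $S$ with $|S|<k$. Let $\Pi$ be the orthogonal projector onto the complement of $\operatorname{span}\{x_s:s\in S\}$. Then
$$d_S(j)=\|\Pi x_j\|^2,\qquad \tau_S=\|\Pi X\|_F^2 .$$
Since $I-\Pi$ has rank less than $k$, the Eckart–Young theorem gives
$$\|\Pi Y\|_F^2\ge\sum_{i\ge k}\sigma_i(Y)^2\tag{3.3}$$
for every conformable matrix $Y$.

**Lemma 3.4 (One compression).** For $n\le N$, the output of Compress satisfies $\|Z\|\le1$, $\operatorname{rank}Z\le k$, and $\|Wv\|\le3\|v\|$. Moreover,
$$\|\Pi YW\|_F\le6\|\Pi Y\|_F,\qquad \|Y-YWZ\|_F\le4\|\Pi Y\|_F,\qquad \|\Pi Y\|_F\le5\sqrt N\,\|\Pi YW\|_F .$$

*Proof.* The case $n\le k$ is immediate. Otherwise, take diagonal blocks in Fact 2.1. They show that the singular values of $WU$ lie in $[1,3]$, that $\|RW\|_F\le3\|R\|_F$, and that $\|Wv\|\le3\|v\|$. The claims about $Z$ follow.

By (3.3), $\|R\|_F\le\|\Pi Y\|_F$. The decomposition $YW=YUU^*W+RW$ therefore gives
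$$\|\Pi YW\|_F\le3\|\Pi YU\|_F+3\|R\|_F\le6\|\Pi Y\|_F .$$
Since $U^*WZ=U^*$, it also gives $Y-YWZ=R-RWZ$. Hence
$$\|Y-YWZ\|_F\le4\|R\|_F\le4\|\Pi Y\|_F .$$

For the last inequality, observe that
$$WY^*YW\succeq\sigma_k(Y)^2\,WUU^*W,$$
so $\sigma_k(YW)\ge\sigma_k(Y)$. Using (3.3) again,
$$\|R\|_F\le\sqrt N\,\sigma_k(Y)\le\sqrt N\,\|\Pi YW\|_F .$$
Thus $\|\Pi Y\|_F\le\|\Pi YWZ\|_F+4\|R\|_F\le5\sqrt N\,\|\Pi YW\|_F$. ∎

**Proposition 3.5 (Proposals and anchors).** There are at most $12kg$ anchors. Every list $S$ with $|S|<k$ satisfies

* **(a)** $d_S(j)\le\theta_Su(j)$ for all $j$;
* **(b)** $\theta_S\|u\|_1\le\Lambda\tau_S$;
* **(c)** $d_S(a_S)\ge\gamma\tau_S$.

*Proof.* The last level has $g$ intervals, each with at most $12k$ survivors. Square the estimates of Lemma 3.4, sum over groups, and iterate over levels. This yields
$$\|\Pi X_\ell\|_F\le6^\ell\sqrt{\tau_S},\qquad \|E_\ell\|_F\le4\cdot6^{\ell-1}\sqrt{\tau_S},\tag{3.4}$$
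$$\tau_S\le(25N)^L\|\Pi X_L\|_F^2,\qquad \|w_L\|^2\le9^LN .\tag{3.5}$$
In addition, $\|T_\ell\|\le1$ and $\operatorname{rank}T_L\le kg$.

*Part (a).* By (2.1),
$$\sqrt{d_S(j)}\le\alpha(j)\|\Pi X_L\|_F+\beta(j).$$
Apply Cauchy–Schwarz, noting that $\theta_S=\|\Pi X_L\|_F^2+\|\beta\|^2$.

*Part (b).* First, $\|u\|_1\le\|T_L\|_F^2+1\le2kg$. Next, the triangle inequality and (3.4) give
$$\|\beta\|\le\sum_\ell\|E_\ell T_{\ell-1}\|_F\le6^L\sqrt{\tau_S}.$$
Hence $\theta_S\le2\cdot36^L\tau_S$, which proves (b).

*Part (c).* Combine (3.5) with $\|\Pi X_L\|_F^2\le\|w_L\|^2d_S(a_S)$. ∎

### 3.3. Part II: Exactness

**Proposition 3.6.** Scheduled RPCholesky is an exact simulator.

*Proof.* By Proposition 3.5(c), $d_S(a_S)=0$ if and only if $\tau_S=0$. Thus Draft and RPCholesky have the same stopping rule. By part (a), $u\neq0$ and the acceptance probabilities are at most one.

Condition on the current list $S$. The next block of proposals is independent of $S$. A given proposal equals $j$ and is accepted with probability $d_S(j)/(\theta_S\|u\|_1)$. Consequently, the whole block is rejected with probability $f_S$, and otherwise its first accepted proposal has distribution $p_S$. This proves (2.3).

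Part (b) and (2.2) imply
$$f_S\le e^{-b/\Lambda}\le\frac\gamma{4k}.$$
Part (c) says $p_S(a_S)\ge\gamma$. Therefore
$$\Bigl(1-\frac1{4k}\Bigr)p_S(j)\le q_S(j)\le\Bigl(1+\frac1{4k}\Bigr)p_S(j)\qquad\text{for every }j .$$

Let $P$ and $Q$ be the distributions of the finished lists from RPCholesky and Draft. Multiplying over at most $k$ steps shows that they have the same support, on which
$$\omega=P/Q\in[3/4,\,4/3].$$
Hence $\omega-\frac12$ is a probability.

The tournament is deterministic, so the two drafts are independent. The first is retained with total probability
$$\sum_SQ(S)\bigl(\omega(S)-\tfrac12\bigr)=\tfrac12 .$$
A particular list $S$ is therefore returned with probability
$$Q(S)\bigl(\omega(S)-\tfrac12\bigr)+\tfrac12Q(S)=P(S).\qquad∎$$

### 3.4. Part III: Counting entries

*Proof of Theorem 3.2.* Exactness is Proposition 3.6. It remains to bound the requests.

Level 1 reads at most $Nn_1=2\rho Nk$ entries. For $2\le\ell\le L$, we have $n_{\ell-1}<N$, so at most $24kN/n_{\ell-1}$ indices enter level $\ell$. Each belongs to a group of size at most $12k\,n_\ell/n_{\ell-1}$. The level therefore reads at most
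$$288\,k^2N\,\frac{n_\ell}{n_{\ell-1}^2}=288\cdot2^{2-\ell}\rho Nk$$
entries. The whole tournament reads $O(\rho Nk)$ entries.

Since $\log(4k/\gamma)=O(L\log N)$ and $L\le2^L$,
$$|J|\le12kg+2kb=O\bigl(k^2g\,72^L\log N\bigr).\tag{3.6}$$
Also $n_\ell\ge2^{2^\ell}$, so $L_\star\le\lceil\log_2\log_2N\rceil$ and $72^L=O(\log^7N)$. When $L=L_\star$, we have $g=1$ and
$$|J|=O(k^2\log^8N).\tag{3.7}$$

*Part (a).* Use the merged version with
$$\rho=\bigl\lceil9(N\log N)^{2^{1-t}}\bigr\rceil,\qquad L=\min\{t-1,L_\star\}.$$
If $L=L_\star$, then (3.7) applies. Otherwise $L=t-1$ and $n_L<N$. Since $2^L\ge2L$,
$$\rho^{2^L}\ge81^LN\log N,\qquad\text{so}\qquad g\le\frac{2N}{n_L}\le\frac{2\rho}{k\,81^L\log N}.$$
Now (3.6) gives $|J|=O(k\rho)$. In both cases the last request has $N|J|$ entries, which gives the stated total.

*Part (b).* Use the unmerged version with $\rho=2$ and $L=L_\star$. Its last two requests have at most $|J|^2+2Nk$ entries. Apply (3.7). ∎

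### 3.5. Part IV: The lower bound

The proof uses a standard estimate of Turán type.

**Lemma 3.7 (Colorable subsets).** Consider a graph with $n\ge1$ vertices and at most $M$ edges. If $c$ is a positive integer with $cn\le2M$, then some induced subgraph on at least $cn^2/(4M)$ vertices is $c$-colorable.

*Proof.* Put $\pi=n/(2M)$. Independently assign to each vertex one of the $c$ colors, with probability $\pi$ each, and discard the vertex with the remaining probability $1-c\pi$. Delete one endpoint of every monochromatic edge. The expected number of remaining vertices is at least $c(n\pi-M\pi^2)=cn^2/(4M)$. ∎

*Proof of Theorem 3.1.* Put $D=k-t$. The proof has four steps.

**Step 1: Fix the random seed.** Let $0<\delta\le1/10$. For a labeling $h:\{1,\dots,N\}\to\{1,\dots,k\}$, define the points
$$z_i=(\sqrt\delta\,e_i,\ e_{h(i)})\in\mathbb R^{N+k}.$$
Let $B_h(i,j)$ be $1$ if $h(i)=h(j)$ and $0$ otherwise. The Gaussian kernel matrix $[\exp(-\|z_i-z_j\|^2/2)]$ is
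$$A_h=(1-e^{-\delta})I+e^{-\delta}\bigl[e^{-1}\mathbf 1\mathbf 1^*+(1-e^{-1})B_h\bigr].$$
An off-diagonal entry reveals only whether two labels agree. The bracketed matrix has rank at most $k$, so $\sum_{i>k}\lambda_i(A_h)\le N\delta$.

Suppose $S$ contains no index with label $h(j)$. Every vector $v$ supported on $S$ then satisfies $(e_j-v)^*B_h(e_j-v)\ge1$. Minimizing over these vectors gives
$$d_S(j)=\min_v\,(e_j-v)^*A_h(e_j-v)\ge e^{-\delta}(1-e^{-1})\ge\tfrac12 .$$
By Markov's inequality, the output misses a used label with probability at most $2\Gamma N\delta$. Choose $\delta$ to make this less than $k^{-N}$.

The Gram matrix $\delta I+B_h$ of the points stays positive definite if $\delta/2$ is added to its entries $(i,j)$ and $(j,i)$, where $i\ne j$. This changes exactly one pairwise distance. It therefore produces a Gaussian kernel matrix $A_h^{ij}$ that differs from $A_h$ in exactly those two entries.

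There are $k^N$ labelings and finitely many perturbations. By a union bound, some seed has both of the following properties:

* On every $A_h$ and $A_h^{ij}$, the algorithm keeps its schedule and returns the Nyström approximation for its pivot list.
* On every $A_h$, the pivots include every used label.

Fix this seed. The algorithm is now deterministic. Pad its runs with empty rounds so that each has exactly $t$ rounds.

**Step 2: Pivot columns must be read.** Call column $j$ *complete* in a run if, for every $i\ne j$, the algorithm requests $(i,j)$ or $(j,i)$. At most $2M/(N-1)$ columns are complete.

On input $A_h$, every pivot column is complete. Otherwise, for some pivot $j$ and some $i\neq j$, the runs on $A_h$ and $A_h^{ij}$ would coincide. Their common output cannot agree with both inputs in column $j$.

Apply this observation to a labeling that uses all $k$ labels. It gives
$$2M\ge k(N-1)\ge(k-1)N\ge DN .\tag{3.8}$$

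**Step 3: Keep many candidates for a new label.** Set $c_0=1$ and $c_\ell=\lceil D/2^\ell\rceil$ for $1\le\ell<t$. Then
$$\sum_{\ell=0}^{t-1}c_\ell<D+t=k.$$
Reserve disjoint palettes of $c_0,\dots,c_{t-1}$ labels and one spare label.

We construct labelings $h_0,\dots,h_{t-1}$ and sets $C_0\supseteq\dots\supseteq C_{t-1}$. The labeling $h_\ell$ uses only palettes $0,\dots,\ell$ and has the following property.

> $(\ast_\ell)$ In the run on $A_{h_\ell}$, every off-diagonal pair that is requested in rounds $1,\dots,\ell$ and meets $C_\ell$ has two different labels.

Start with $C_0=\{1,\dots,N\}$ and the constant labeling from palette $0$. Given $h_{\ell-1}$, form the graph on $C_{\ell-1}$ whose edges are the off-diagonal pairs requested in the first $\ell$ rounds on $A_{h_{\ell-1}}$. By (3.8) and Lemma 3.7, it has a $c_\ell$-colorable subset $C_\ell$ with
$$|C_\ell|\ge\frac{D\,|C_{\ell-1}|^2}{2^{\ell+2}M}.\tag{3.9}$$
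Obtain $h_\ell$ by relabeling $C_\ell$ with a proper coloring from palette $\ell$.

Consider a pair requested before round $\ell$. If it avoids $C_\ell$, its labels have not changed. If it meets $C_\ell$, its labels were different by $(\ast_{\ell-1})$. They remain different, because the palette is new and the coloring is proper. Thus the answers in the first $\ell-1$ rounds are unchanged, and so are the requests in the first $\ell$ rounds. Property $(\ast_\ell)$ follows from the choice of coloring.

**Step 4: Every candidate must be complete.** Take any $j\in C_{t-1}$, and modify $h_{t-1}$ by giving $j$ the spare label. By $(\ast_{t-1})$, no answer before round $t$ changes. Hence no request changes.

In the modified run, $j$ must be a pivot, so its column is complete. It is therefore also complete in the run on $A_{h_{t-1}}$. Since $j$ was arbitrary,
$$|C_{t-1}|\le\frac{2M}{N-1}\le\frac{4M}N .$$

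Put $\mu=16M/(DN)$. Induction on (3.9) gives $|C_\ell|\ge2^\ell N\mu^{1-2^\ell}$. Therefore
$$N\mu^{1-2^{t-1}}\le\frac{4M}N\le\mu D .$$
This says $\mu\ge(N/D)^{2^{1-t}}$, which is the claim. ∎

*Proof of Corollary 3.3.* Part (a) follows from Theorems 3.1 and 3.2(a). For $t=1$, the upper bound comes from reading the whole matrix.

For part (b), the assumption $k\le N^{1/4}$ gives $k^4\log^{16}N=O(Nk)$, so Theorem 3.2(b) supplies the upper bound. Conversely, suppose $1\le t<\log_2\log_2N$. Then $k/2\le k-t\le N^{1/4}$, and Theorem 3.1 gives
$$32C\ge\bigl(N^{3/4}\bigr)^{2^{1-t}} .$$
Taking logarithms twice yields $t\ge\log_2\log_2N-O_C(1)$. ∎

## 4. Extension: Algorithms that generate blocks of columns

The tournament reads diagonal blocks throughout the matrix. This section shows that the requests made by accelerated RPCholesky cannot serve the same purpose, whatever the proposal and rejection rules.

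In one iteration, a *column-block algorithm* first inspects some indices. It may choose them one at a time, seeing the principal submatrix on all indices inspected so far. It then generates the columns of any inspected indices. Its final pivots must have been inspected. Both block and accelerated RPCholesky have this form, and each iteration inspects only its proposals.

**Theorem 4.1 (Necessary iterations for column blocks).** Fix $1\le t<k\le N$ and $m\ge1$. Suppose a column-block algorithm almost surely uses at most $t$ iterations and inspects at most $m$ indices in total.

* **(a)** If $m<N$, there is a unit-diagonal psd matrix of rank at most $k$ for which $A\langle S\rangle\ne A$ with positive probability.
* **(b)** If $2mq^{t-1}\le N$ for an integer $q\ge3$, there is such a matrix for which this probability is at least $\frac12(1-2/q)^m$.

RPCholesky always recovers a matrix of rank at most $k$. These probabilities are therefore lower bounds on the total variation distance from RPCholesky. Taking $q=4m$ shows that the distance is at least $1/4$ on some input whenever $t<k$ and $(4m)^t\le N$.

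Part (a), with $k=r$, also applies to (3.2). A column-block algorithm with $m<N$ cannot replace that bound by any spectrum-independent number of iterations smaller than $r$.

*Proof.* Use the matrices $B_h$ from Section 3.5, with labels in $\{1,\dots,t+1\}$. They are psd, have unit diagonal, and have rank at most $k$. If $S$ misses a used label, then $B_h\langle S\rangle\ne B_h$.

*Part (a).* Fix a seed for which the limits hold on all these matrices. Give label $\ell$ to each index first inspected in iteration $\ell$. When a column is generated, report zeros at all uninspected indices. These answers are consistent with every later assignment, since later iterations use new labels.

At the end, give label $t+1$ to the uninspected indices. There is at least one, so the output misses this label. Almost every seed thus fails on some member of a finite family. One member must cause failure with positive probability.

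*Part (b).* Choose uniformly random nested sets $\{1,\dots,N\}=C_0\supseteq C_1\supseteq\dots\supseteq C_t$ with
$$|C_\ell|=2mq^{t-1-\ell}\quad(1\le\ell<t),\qquad |C_t|=1 .$$
Let $h(i)$ count the sets that contain $i$. Say that an inspection in iteration $\ell$ is a *hit* if its index belongs to $C_\ell$.

Suppose no hit occurs before iteration $\ell$. Then no index of $C_{\ell-1}$ has been inspected, and the seed and $C_1,\dots,C_{\ell-1}$ determine all earlier answers. Condition on this information. Until a hit occurs, $C_\ell$ remains a uniformly random subset of the uninspected part of $C_{\ell-1}$.

For $\ell<t$, each inspection is therefore a hit with conditional probability at most
$$\frac{|C_\ell|}{|C_{\ell-1}|-m}\le\frac2q .$$
The first $t-1$ iterations have no hit with probability at least $(1-2/q)^m$. Given this event, the last iteration misses the single element of $C_t$ with probability at least $1-m/|C_{t-1}|\ge\frac12$.

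If there is no hit, the output misses label $t+1$. Averaging over the nested sets produces a fixed matrix with the stated failure probability. ∎
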